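# Short Proofs for a Family of Clustering and Tree Construction Methods

Claude

*Autonomous unpublished manuscript*

A cluster is stable if, however it is cut in two, the two parts are on average more tightly bound to each other than to anything outside. Bryant and Berry proved that every stable cluster, and hence every clean cluster, occurs in every average linkage tree. We give a shorter, direct proof that examines one merge and needs no facts about hierarchies. The same argument gives their theorem on single linkage. We also prove their $O(n^5)$ bound for constructing clean splits by a different and shorter route, which uses neither their reduction from splits to clusters nor their dynamic programming on trees.

*Key Words:* clustering; splits; stable clusters; clean splits; quartets; average linkage tree; single linkage tree.

## 1. INTRODUCTION

The clusters of a data set can be specified by a test that each cluster must pass, or by a procedure that builds them. The Apresjan clusters [1] are of the first kind, and the single and average linkage trees are of the second. Bryant and Berry [5] relaxed Apresjan's test to obtain the *clean* and *stable* clusters, and showed that all of these appear in every average linkage tree [5, Theorem 2.4]. We take this to be the main theorem of their paper. Stable clusters have since found a use in the axiomatic theory of hierarchical clustering [9].

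The closest later work is that of Balcan, Blum, and Vempala [2], who prove a version of the theorem for partitions with their "strong stability" property. Both proofs show that no merge creates a cluster overlapping the given one. To conclude that the cluster is in the tree, one then uses the maximality of binary hierarchies. The companion theorem for Apresjan clusters and single linkage is derived in [5] from a characterisation by threshold graphs. It is proved again in [2], and extended to a wide class of linkage rules by Dreveton et al. [7].

In Section 2 we look instead at *the last partition in which the given set is a union of blocks*. If the set is not in the tree, the next merge exhibits three sets on which the test fails. This proves both linkage theorems (Theorems 2.1 and 2.2) without compatibility, maximality, or threshold graphs. The final comparison of averages is the one made in [2, 5], so the gain here is modest: we shorten an already short proof, and do not claim a new mechanism.

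The longest argument in [5] is the one showing that clean splits can be constructed in $O(n^5)$ time [5, Theorem 3.6]. In Section 3 we replace it by three short lemmas (Theorem 3.1). The proof combines ideas from several sources. Fixing a pair of objects that lies in few bad quartets, and listing the splits with few errors at that pair, comes from hypercleaning [6]. Discarding one of two incompatible splits without evaluating either is due to Brodal et al. [4], who used it for the refined Buneman tree of [10]. Small cuts in tournaments were counted by Fomin and Pilipczuk [8], and our count uses an outdegree argument of the kind found in [11]. Everything we need from these sources is proved below.

## 2. CLUSTERS AND LINKAGE TREES

### 2.1. *Definitions*

Let $X$ be a set of $n$ objects. A **cluster** is a nonempty subset $A\subseteq X$. Singletons and $X$ itself lie in every linkage tree, so we test only **nontrivial** clusters, those with $1<|A|<n$. Write $\uplus$ for disjoint union. We shall often use the inequality

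$$pq\ \ge\ p+q-1\qquad(p,q\ge1),\tag{1}$$

which is a rearrangement of $(p-1)(q-1)\ge0$.

The **rooted triples** of $A$ form the set $r(A)=\{uv|z: u,v\in A,\ z\in X-A\}$, where $uv|z=vu|z$. An **isolation weighting** is a real function $w$ on rooted triples with $w(ab|c)+w(ac|b)\le0$ for all $a,b,c$. For disjoint nonempty $U,V,Z$, let $\overline w(UV|Z)$ be the average of $w(uv|z)$ over $U\times V\times Z$.

DEFINITION OF THE CLUSTERS [5].

(i) $A$ is **stable** if $\overline w(UV|Z)>0$ for all nonempty $U,V,Z$ with $A=U\uplus V$ and $Z\subseteq X-A$.

(ii) $A$ is **clean** if the $|A|-1$ lightest triples of $r(A)$ have positive average weight. Equivalently, every set of at least $|A|-1$ triples of $r(A)$ has positive average weight.

A **similarity function** is any symmetric $s:X\times X\to\mathbb R$. Its stable and clean clusters are those of the weighting

$$w(uv|z)=s(u,v)-\max\{s(u,z),s(v,z)\}.\tag{2}$$

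We call $A$ an **Apresjan cluster** of $s$ if $s(u,v)>s(v,z)$ for all $u,v\in A$ and $z\in X-A$.

Let $\bar s(U,V)$ be the average of $s$ over $U\times V$. **Average linkage** starts from the partition of $X$ into singletons and repeatedly merges two blocks $V,Z$ with $\bar s(V,Z)$ largest, until one block remains. Ties are broken arbitrarily. The clusters of the resulting tree are the sets that occur as blocks. **Single linkage** is the same procedure with the maximum of $s$ in place of its average.

### 2.2. *The Linkage Theorems*

THEOREM 2.1 [5, Theorem 2.4]. *For any similarity function $s$, each average linkage tree contains all the stable clusters and all the clean clusters of $s$.*

*Proof.* Let $A$ be a cluster missing from the tree. It is a union of blocks at the start but not at the end, so consider the last partition in which it is a union of blocks. The next step must merge a block $V\subseteq A$ with a block $Z\subseteq X-A$.

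The set $U=A-V$ is a union of blocks, and is nonempty because $A$ is not a block. By the choice of the merge, each of these blocks has average similarity at most $\bar s(V,Z)$ to $V$, and therefore so does their union. Averaging $w(uv|z)\le s(u,v)-s(v,z)$ gives

$$\overline w(UV|Z)\ \le\ \bar s(U,V)-\bar s(V,Z)\ \le\ 0.$$

Thus $A$ is not stable. The left side is an average over $|U||V||Z|\ge|A|-1$ distinct triples of $r(A)$, by (1), so $A$ is not clean either. ∎

THEOREM 2.2 [5, Theorem 2.3]. *Each single linkage tree for $s$ contains all the Apresjan clusters of $s$.*

*Proof.* Given a cluster $A$ missing from the tree, define $U,V,Z$ as above. Let $(v,z)$ maximise $s$ on $V\times Z$, and take any $u\in U$. Since $u$ and $v$ lie in different blocks, the choice of the merge gives $s(u,v)\le s(v,z)$. Thus $A$ is not an Apresjan cluster. ∎

## 3. SPLITS AND THEIR CONSTRUCTION

We construct the clean splits by listing $O(n^3)$ candidates, eliminating all but $O(n)$ of them through pairwise comparisons, and testing the survivors against the definition.

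### 3.1. *Definitions*

A **split** $A|B$ is an unordered partition of $X$ into two parts. Unless stated otherwise, both parts have at least two elements. Two splits $A|B$ and $C|D$ are **incompatible** if $A\cap C$, $A\cap D$, $B\cap C$, and $B\cap D$ are all nonempty. A set of pairwise compatible splits has $O(n)$ members, since the parts avoiding a fixed object are pairwise nested or disjoint.

A **quartet** $ab|cd$ is an unordered pair of unordered pairs of objects. Put

$$q(A|B)=\{aa'|bb':a,a'\in A,\ b,b'\in B\},\qquad k(A|B)=(|A|-1)(|B|-1).$$

Our proofs hold whether or not repeated objects are allowed in triples and quartets. A **separation weighting** is a real function $\omega$ on quartets satisfying

$$\omega(ab|cd)+\omega(ac|bd)\le0\qquad\text{for all }a,b,c,d.\tag{3}$$

The split $A|B$ is **clean** if the $k(A|B)$ lightest quartets of $q(A|B)$ have positive average weight. Equivalently, every set of at least $k(A|B)$ quartets of $q(A|B)$ has positive total weight.

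As in [5], reading a weight or performing an arithmetic operation takes constant time. We use linear time selection [3]: for any $k\le N$, the $k$ smallest of $N$ numbers can be found in $O(N)$ time.

### 3.2. *A List of Candidates*

In a tournament, say that $u$ **beats** $z$ if there is an arc $u\to z$. Call a set of vertices **dominant** if at most three arcs enter it from outside.

LEMMA 3.1. *A tournament on $m$ vertices has $O(m)$ dominant sets, and they can be listed in $O(m^3)$ time.*

*Proof.* Fix a dominant set $K$ whose complement $L$ has size $\ell$. Vertices in $K$ have outdegree at least $\ell-3$, and vertices in $L$ have outdegree at most $\ell+2$. The same bounds hold for every dominant set of size $|K|$. Such a set can therefore differ from $K$ only within the set $W$ of vertices whose outdegree lies in $[\ell-3,\ell+2]$.

A vertex of $W\cap K$ beats at least $\ell-3$ vertices of $L$, and hence at most five of $K$. A vertex of $W\cap L$ beats at least $\ell-6$ of the other $\ell-1$ vertices of $L$, and hence is beaten by at most five of them. A tournament in which all outdegrees, or all indegrees, are at most five has at most eleven vertices. So $|W|\le22$, and there are $O(1)$ dominant sets of each size.

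A dominant set remains dominant when restricted to a subtournament. We can therefore insert the vertices one at a time, keeping a list of all dominant sets with their numbers of entering arcs. At each insertion, each of the $O(m)$ listed sets has two possible extensions, and each extension is checked in $O(m)$ time. ∎

LEMMA 3.2. *In $O(n^5)$ time one can produce a list of $O(n^3)$ splits that includes every clean split.*

*Proof.* For distinct $a,b\in X$, form a tournament $T_{ab}$ on $X-\{a,b\}$ by drawing $u\to z$ whenever $\omega(au|bz)>0$ and orienting the remaining pairs arbitrarily. By (3), no pair receives both directions. For each dominant set $K$ of $T_{ab}$, list the split separating $K\cup\{a\}$ from its complement, provided both parts have at least two elements. Lemma 3.1 gives the bounds on size and time.

Now let $A|B$ be clean. Call a quartet of $q(A|B)$ *bad* if it has four distinct objects and nonpositive weight. There are fewer than $k(A|B)<|A||B|$ bad quartets, and each contains four pairs $(a,b)\in A\times B$. Some such pair thus lies in at most three bad quartets. In $T_{ab}$, each arc $z\to u$ entering $A-\{a\}$ gives a different bad quartet $au|bz$. Hence $A-\{a\}$ is dominant, and $A|B$ is listed. ∎

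### 3.3. *Construction of Clean Splits*

The next lemma turns the cancellation used in the compatibility proof of [5] into a test, in the manner of [4].

LEMMA 3.3. *Given two incompatible splits, one can identify in $O(n^2)$ time one of them that is not clean.*

*Proof.* Let the splits be $A|B$ and $C|D$, and put $U=A\cap C$, $V=A\cap D$, $Y=B\cap C$, $Z=B\cap D$. By (1),

$$(|U||V|)(|Y||Z|)\ge k(A|B),\qquad (|U||Y|)(|V||Z|)\ge k(C|D).$$

So we may choose $k=\max\{k(A|B),k(C|D)\}\le n^2$ distinct tuples $(u,v,y,z)$ from $U\times V\times Y\times Z$. They give $k$ distinct quartets $uv|yz$ of $q(A|B)$ and $k$ distinct quartets $uy|vz$ of $q(C|D)$. Compute the total weight of each collection. By (3), at least one total is nonpositive, and the corresponding split is not clean. ∎

THEOREM 3.1 [5, Theorem 3.6]. *For any separation weighting, the clean splits are pairwise compatible and can be found in $O(n^5)$ time.*

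*Proof.* Compatibility is immediate from Lemma 3.3. For the construction, go through the list of Lemma 3.2 while maintaining a set $\mathcal S$ of pairwise compatible splits, initially empty. Skip any entry that is already in $\mathcal S$, and compare any other entry with the members of $\mathcal S$ in turn. Whenever the two are incompatible, discard the one identified by Lemma 3.3. If this is the new entry, move on to the next. An entry that survives all its comparisons is added to $\mathcal S$.

No clean split is ever discarded, so at the end $\mathcal S$ contains them all. Each of the $O(n^3)$ entries requires $O(n)$ comparisons, of $O(n)$ time each. Every use of Lemma 3.3 disposes of one list entry, so there are $O(n^3)$ uses, of $O(n^2)$ time each.

Finally, test each of the $O(n)$ splits $A|B\in\mathcal S$ by selecting and averaging its $k(A|B)$ lightest quartets, in $O(n^4)$ time. The total is $O(n^5)$. ∎

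The **refined Buneman splits** [10] are defined, for $n\ge4$, with $n-3$ in place of $k(A|B)$. Since $k(A|B)\ge n-3$ by (1), they are clean, so changing the final test finds them in $O(n^5)$ time too. The $n$ splits with a singleton part can be tested directly within this bound. This recovers [5, Corollary 3.1].

### 3.4. *Construction of Clean Clusters*

The following result is a prerequisite for the split construction in [5]. Here it follows by the same method.

THEOREM 3.2 [5, Corollary 2.4]. *For any isolation weighting $w$, the clean clusters can be found in $O(n^4)$ time.*

*Proof.* For $a\in X$, form a tournament $T_a$ on $X-\{a\}$ with $u\to z$ whenever $w(au|z)>0$. A clean cluster $A$ has fewer than $|A|-1$ nonpositive triples, each containing at most two objects of $A$. Some $a\in A$ thus lies in at most one of them, and $A-\{a\}$ is dominant in $T_a$. Lemma 3.1 therefore yields, in $O(n^4)$ time, a list of $O(n^2)$ nontrivial clusters that includes all the clean ones.

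Suppose that two candidates $A,C$ overlap, meaning that $U=A-C$, $V=A\cap C$, and $Z=C-A$ are nonempty. By (1), we may choose $\max\{|A|,|C|\}-1$ distinct tuples from $U\times V\times Z$. Over these tuples, either $\sum w(vu|z)\le0$ or $\sum w(vz|u)\le0$. This identifies $A$ or $C$, respectively, as not clean in $O(n)$ time.

Eliminating candidates as in Theorem 3.1 costs $O(n^2)$ time per entry. The survivors are pairwise nested or disjoint, so there are $O(n)$ of them, and each is tested directly in $O(n^3)$ time. ∎

## 4. DISCUSSION

Both linkage theorems come from a single merge, the first that joins part of a set to something outside it. The compatibility of the stable clusters of a similarity function follows at once, since they all lie in one tree.

In [5], clean splits are reached through a Hamiltonian path algorithm for chains, a recursion from chains to clean clusters, a second recursion from clusters to splits, and two dynamic programs for evaluating indices on trees. The proof of Theorem 3.1 uses none of these, because it applies the full test only $O(n)$ times. The constant in the analysis of Lemma 3.1 is crude, and we make no claim about speed in practice. We have not revisited the NP-hardness results of [5], or its faster algorithms for special cases.
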